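# A Converse to the BAM Stability Theorem for Multilayer Threshold Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what a multilayer bidirectional network of threshold neurons can compute at equilibrium. The weights are symmetric and join only adjacent layers. The hidden neurons may start in any state and update in any order. The settled hidden layers can drive the visible neurons by a given Boolean map if and only if that map converges under every schedule of partial updates. Polynomially many neurons with polynomially bounded integer weights suffice if and only if the map has polynomial-size circuits and always converges in polynomially many steps. Five layers are then enough. These results fix the limits of two-way recall, in which clamping either half of a stored pair must force the other half at every equilibrium. No such network of any size recalls any permutation of the $n$-bit vectors. The least possible number of clamped patterns with a false equilibrium is $(1+o(1))2^n/n$. Networks of unrestricted size have the sharp capacity $2^{n-1/2}$ for random one-to-one pairs. One spare input bit makes every permutation recallable. The number of hidden neurons is then linear in the circuit sizes of the permutation and its inverse, and the worst-case optimum is $2^{n/2+O(\log n)}$.**

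***Index Terms*—Asynchronous convergence, bidirectional associative memory (BAM), global stability, inverse problems, spurious equilibria, threshold networks.**

## I. Bidirectional Inference at Equilibrium

We characterize the equilibrium behavior that hidden threshold neurons can impose on the visible neurons of a multilayer bidirectional network. We then find when such a network can infer in both directions with no false equilibria.

Adigun and Kosko [1] showed that a 3-layer threshold network with $2^n$ hidden neurons can represent any $n$-bit permutation in both directions. A forward pass answers a *what-if* question about an input. A backward pass through the transposed weights answers a *why* question about an output. They proposed that convergence under feedback would answer both questions at equilibrium, but they left global stability aside. They also asked whether far fewer hidden neurons could represent an invertible map.

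We study the feedback network in which each neuron sums the signals from both adjacent layers. Convergence itself is immediate. The odd and even layers form the two fields of a bidirectional associative memory or BAM, and every BAM converges [2], [3]. The problem is where the network converges. A user clamps one visible layer and reads the other. The answer is reliable only if *every* equilibrium shows it.

One hidden neuron between two visible neurons shows the difficulty. It must follow a clamped input against the pull of a wrong output. It must also follow a clamped output against the pull of a wrong input. But it cannot tell which side the user has clamped.

Theorems 1 and 2 give a converse to the BAM theorem. Theorem 1 states that a Boolean map can describe the equilibrium drive on the visible neurons exactly when the map converges under all partial updates. Theorem 2 shows that this equivalence preserves polynomial complexity. The map need not come with an energy function because the network builds one from a record of earlier states. The same weights work for every choice of clamped visible neurons. One consequence is that every efficiently decodable code gives a polynomial-size associative memory with no spurious visible states.

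Theorems 3–5 apply the converse to two-way inference. Theorem 3 shows that no multilayer threshold network answers all questions about any permutation. This holds even for the identity map, and the theorem gives the asymptotically exact number of failures. Theorem 4 shows that random pairs can fill a fraction $1/\sqrt2$ of the cube and no more. Theorem 5 shows that one spare input bit removes the obstruction. Then $O(\sqrt n\,2^{n/2})$ hidden neurons suffice for every permutation, and almost all permutations need $2^{n/2}$.

Earlier simulations by symmetric networks give different guarantees. Decreasing weights let a symmetric network evaluate a feedforward circuit in one fixed direction [4]. Orponen [5] and Šíma *et al.* [6] proved converses to Hopfield's theorem by simulating convergent asymmetric networks. Orponen [7] also allowed arbitrary update orders. These recurrent simulations need a prepared initial state. Logic embedded in energy minima [8], [9] constrains the ground states and does not exclude false local minima. Expander networks [10] give exponentially many robust memories for a particular family of codes.

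The closest work is the local-search reduction of Schäffer and Yannakakis [11], which builds on Krentel [12]. It makes every stable state of a symmetric network encode a local optimum of a given cost circuit. Our construction borrows the competing circuit copies and control variables of this line of work, in a two-copy form like that of [13]. Those reductions need a cost function and do not treat arbitrary clamping. The new devices here are a latch that releases a whole subcube of visible states and a cost computed from history.

## II. Bidirectional Realization of Convergent Maps

We first define the network. Neuron $i$ has state $\sigma_i\in\{0,1\}$. The substitution $2\sigma_i-1$ gives the equivalent bipolar model. A *network* has an input layer, at least one hidden layer, and an output layer. Its weights obey $w_{ij}=w_{ji}$ and join only adjacent layers. So no synapse joins two visible neurons.

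An update of neuron $i$ sets $\sigma_i=1$ if its field

$$o_i=\sum_j w_{ij}\sigma_j+b_i \tag{1}$$

is positive. It sets $\sigma_i=0$ otherwise. The neuron is *stable* if the update would not change it. Updating a layer at once has the same effect as updating its neurons one at a time. So a *run* means any sequence of single updates.

No update raises the energy

$$E(\sigma)=-\sum_{i<j}w_{ij}\sigma_i\sigma_j-\sum_i b_i\sigma_i . \tag{2}$$

Lowering all biases slightly changes no update and makes every field nonzero. Call the result the *strict energy*. A neuron is unstable exactly when flipping it lowers the strict energy. The function $E+\frac12\sum_i\sigma_i$ is a strict energy if the weights and biases are integers.

We specify networks by their energies. A term *pulls* a neuron toward a value with strength $\theta$ if the term is smaller by $\theta$ when the neuron has that value. The bracket $[\cdot]$ equals 1 if its statement holds and 0 otherwise.

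Write $v=(x,y)\in\{0,1\}^m$ for the visible vector. A state is *settled* if every hidden neuron is stable. It is an *equilibrium* if every unclamped visible neuron is stable as well.

A network *realizes* a map $F:\{0,1\}^m\to\{0,1\}^m$ if, in every settled state with visible vector $v$, an update of any visible neuron $i$ gives $F_i(v)$. Realization determines the equilibria under every clamping. Their visible vectors are exactly the $v$ that match the clamp and satisfy $F_i(v)=v_i$ at each unclamped coordinate.

Partial updates of $u$ by $F$ produce the subcube

$$Q(u)=\{v:\ v_i\in\{u_i,F_i(u)\}\text{ for all }i\}. \tag{3}$$

A *step* $u\to v$ means that $v\in Q(u)$ and $v\ne u$. A step may change several coordinates. The map $F$ is *convergent* if there is no infinite sequence of steps. This holds exactly when $F$ has a *Lyapunov function* $V$ with $V(v)<V(u)$ whenever $u\to v$. One choice of $V(u)$ is the largest number of consecutive steps from $u$.

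**Theorem 1 (Converse BAM Theorem):** *Some network realizes $F$ if and only if $F$ is convergent. A 3-layer network with $2^m$ hidden neurons then suffices.*

*Proof:* Suppose that a network realizes $F$. Let $V(u)$ be the least strict energy of a state with visible vector $u$. A minimizing state is settled. So each visible neuron with $F_i(u)\ne u_i$ is unstable in it. No synapse joins these neurons, so their energy changes add. Hence $V(v)<V(u)$ whenever $u\to v$.

Suppose next that $F$ is convergent, and take an integer Lyapunov function $V$. Put

$$\Delta_u(v)=\sum_i c_{u,i}\,[v_i\ne F_i(u)],$$

where $c_{u,i}=1$ if $u_i\ne F_i(u)$ and $c_{u,i}=m+1$ otherwise. Then $\Delta_u(v)\le m$ exactly when $v\in Q(u)$. Use one hidden neuron $h_u$ for each $u$ and the energy

$$E=\sum_u B^{-V(u)}\,h_u\left(\Delta_u(v)-m-\tfrac12\right),\qquad B=2^{m+1}(m+1). \tag{4}$$

The neuron $h_u$ fires in a settled state exactly when $v\in Q(u)$. So $h_v$ fires and pulls each $v_i$ toward $F_i(v)$ with strength at least $B^{-V(v)}$. Every other firing $h_u$ has $u\to v$ and thus $V(u)\ge V(v)+1$. Their combined pull is at most $2^m(m+1)B^{-V(v)-1}$. So $h_v$ decides every visible update. ■

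## III. Efficient Realization With Five Layers

The network (4) has exponential size even for simple maps. This section replaces it with a small network.

The *size* of a circuit counts its inputs, gates, and outputs. We allow a slightly more general gate than usual. A gate $a_k$ has at most four *cases* $(C,c)$. Here $C$ is a conjunction of literals in earlier bits and $c\in\{0,1\}$. On every circuit input exactly one $C$ holds, and the gate takes the matching value $c$. We also require that no assignment satisfies two of the conjunctions $C\wedge(a_k=c)$.

Ordinary gates of fan-in at most two have this form. Each general gate expands into polynomially many ordinary gates, so polynomial size has its usual meaning.

**Theorem 2 (Efficient Converse BAM Theorem):**

*(a) Suppose that $F$ has a circuit of size $s$ and admits at most $R\ge1$ consecutive steps. Then a 5-layer network with $O(Rs)$ hidden neurons realizes $F$. Its weights and biases are integers bounded by a polynomial in $Rs$.*

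*(b) Suppose that a circuit of size $s$ computes both $F$ and an $\ell$-bit integer Lyapunov function $V$. Then a 5-layer network with $O(s)$ hidden neurons realizes $F$. Its integer weights and biases and the number of flips in any run are $O(2^\ell s^7)$. If a run starts in a settled state with visible vector $v^0$, then any two consecutive visible vectors lie in a common cube $Q(u)$ with $V(u)\le V(v^0)$.*

*(c) A family of maps has realizations of polynomial size with polynomially bounded integer weights and biases if and only if it has polynomial-size circuits and admits only polynomially many consecutive steps.*

The proof uses two lemmas.

### A. Chains of Tests

A *test* is a list of at most four mutually exclusive conjunctions. It *passes* if one of them holds. Write $\|C\|$ for the number of false literals in $C$. This is an affine function of the tested neurons.

A *chain* checks $L$ tests in order. Test $k$ has one *tester* neuron $t_{k,C}$ for each of its conjunctions and one *link* neuron $d_k$. Put $T_k=\sum_C t_{k,C}$, $d_0=1$, $T_{L+1}=0$, and $\beta_j=2L+1-j$. The chain with scale $\mu$ has energy

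$$\mu\sum_{k=1}^{L}\left[\sum_C t_{k,C}\Big(2L\|C\|+\beta_{2k-1}(1-d_{k-1})\Big)+\beta_{2k}d_k(1-T_k)\right]. \tag{5}$$

The chain is *legal* if each firing $t_{k,C}$ has $C$ true and $d_{k-1}=1$, and each firing $d_k$ has $T_k=1$. Its firing neurons then form a prefix that alternates between testers and links. A legal chain is *complete* if $d_L=1$.

The energy (5) vanishes on every legal chain. So a weak outside pull can lengthen or shorten the prefix at its end. Yet the prefix holds all of its tested bits with great strength.

**Lemma 1:** *Suppose that flipping any chain neuron changes the rest of the energy by less than $\mu$. Then the chain is legal in every settled state. Also, any single flip that makes a legal chain illegal raises (5) by at least $\mu$.*

*Proof:* The coefficients of $t_{k,C}$ and $d_k$ in (5) are $\mu$ times

$$2L\|C\|+\beta_{2k-1}(1-d_{k-1})-\beta_{2k}d_k
\quad\text{and}\quad
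\beta_{2k}(1-T_k)-\beta_{2k+1}T_{k+1}. \tag{6}$$

The first is at least 1 if $C$ is false or $d_{k-1}=0$. Such a tester is off in a settled state. Mutual exclusion then gives $T_k\le1$ for all $k$. So the second coefficient is at least 1 if $T_k=0$, and such a link is off too. This proves legality.

The same bounds apply to switching on a forbidden neuron in a legal chain. Switching off a prefix neuron other than the last costs $\mu\beta_j\ge\mu$ for some $j\le 2L$. Falsifying the conjunction of a firing tester costs at least $2L\mu$. No other flip destroys legality. ■

### B. The Two-Register Network

Consider a circuit whose inputs are $v$ and a bit string $\omega$ called a *record*. It outputs $F(v)$, a new record $U(v,\omega)$ of the same length, and the $\ell$ binary digits of an integer *merit* $G(v,\omega)\ge1$. We require

$$G\big(v,U(u,\omega)\big)>G(u,\omega)\qquad\text{for all }\omega\text{ whenever }u\to v. \tag{7}$$

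**Lemma 2:** *Suppose that such a circuit has size $s$. Then a 5-layer network with $O(s)$ hidden neurons realizes $F$. Its energy has integer coefficients and magnitude $O(2^\ell s^7)$.*

*Proof:* The network has two copies of the circuit called *registers*. The active register drives the visible neurons. The idle register evaluates the current visible vector. They trade roles when the idle register shows the larger merit.

*Construction.* Treat each circuit output as a separate gate. Each register has *value neurons* $a_1,\dots,a_s$ for the bits of the circuit. Treat the input bits as copy gates. The first $m$ copy $v$, and the others copy the record output by the other register. Write $\phi_i$ for the value neuron that holds $F_i$. Write $\gamma_0,\dots,\gamma_{\ell-1}$ for those that hold the merit. Then $2m+\ell\le s$.

The *gate test* for $a_k$ lists the conjunctions $C\wedge(a_k=c)$. If the earlier bits are correct, then this test passes exactly when $a_k$ is correct.

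One *switch* neuron $z$ selects the active register. Put $Z=z$ in the first register and $Z=1-z$ in the second. A register is active if $Z=1$. Fix the scales

$$\kappa=100s^2,\qquad K=100s^3,\qquad M=2^{\ell+2}K. \tag{8}$$

Each register contributes four groups of energy terms.

1) The *evaluator* is a chain with scale $20s$ and $s+2$ tests. The first test is the literal $Z=0$. The next $s$ are the gate tests in order. The last is the empty conjunction, with tester $g$ and link $g'$. Each evaluator neuron also gets an extra bias of 1.

2) Each case $(C,c)$ of each gate $a_k$ has a *setter* $p$. Let $d$ be the evaluator link just before the test of $a_k$. The setter has energy

$$p\,\big(3\|C\|+3(1-d)+[a_k\ne c]-2\big). \tag{9}$$

3) The *latch* is a chain with scale $2sM$ and at most $s$ tests. It has the gate tests of all bits except the input copies. It also tests $v_i\in\{a_i,\phi_i\}$ for each $i\le m$ through the four conjunctions

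$$(a_i,\phi_i)=(0,1),\quad (a_i,\phi_i)=(1,0),\quad a_i=\phi_i=v_i=0,\quad a_i=\phi_i=v_i=1. \tag{10}$$

Add $t(1-2g')$ for each latch tester $t$. Add $d(1-2g)$ for each latch link $d$. Write $d^*$ for the last latch link.

4) Each merit digit has a *reward* neuron $r_j$. Each $i\le m$ and $c\in\{0,1\}$ has a *driver* $q_{i,c}$. Their energies are

$$r_j\big(M(1-d^*)+M(1-\gamma_j)+1-2g'-2^jKZ\big), \tag{11}$$

$$q_{i,c}\big(M(1-d^*)+M[\phi_i\ne c]+\kappa[v_i\ne c]+1-(\kappa+2)Z\big). \tag{12}$$

Every synapse has a tester, setter, reward, or driver at one end. It has a visible neuron, value neuron, link, or the switch at the other end. No hidden neuron touches two visible neurons. So the network has the five layers of Table I. It has $O(s)$ hidden neurons. The latches dominate the energy and have magnitude $O(Ms^4)=O(2^\ell s^7)$.

**TABLE I. Layers of the Two-Register Network**

| Layer | Neurons |
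|---|---|
| 1 | Input neurons |
| 2 | Testers, setters, rewards, and drivers that touch no output neuron |
| 3 | Value neurons, links, and the switch |
| 4 | Testers, setters, and drivers that touch an output neuron |
| 5 | Output neurons |

Now fix any settled state with visible vector $v$.

*Step 1: All chains are legal.* The outside pull on an evaluator neuron is at most $\max(13,1+10s)<20s$. The outside pull on a latch neuron is at most $1+sM<2sM$. So Lemma 1 applies to all four chains.

All outside pulls on evaluator neurons favor firing, and the extra bias makes this strict. So each evaluator prefix extends up to its first failed test, or to the end if none fails. In particular the active evaluator is empty.

The coefficients in (9), (11), and (12) give three firing rules.

- A setter fires exactly when its $C$ holds and its link $d$ fires.
- A reward $r_j$ fires exactly when $d^*=\gamma_j=1$ and at least one of $g'$ and $Z$ equals 1.
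- A driver $q_{i,c}$ fires exactly when $d^*=Z=1$ and $\phi_i=c$.

*Step 2: The idle register is correct.* Let $\omega$ be the record that the active register now outputs. We claim that the idle register holds the evaluation on $(v,\omega)$.

Suppose instead that $a_k$ is its first wrong bit. Its evaluator stops just before the test of $a_k$. So $g=g'=0$, and its rewards and drivers are off. Switching off the last firing neuron of its latch would lower the energy by 1. So its latch is empty.

The evaluator testers for $a_k$ and later gates are off. So are the setters for later gates and all setters of the active register. Thus the only firing neighbor of $a_k$ is the setter for its true case. Correcting $a_k$ lowers the energy by 1. This contradiction proves the claim.

It follows that $g=g'=1$ and that all idle latch tests pass. Each legal extension of this latch would lower the energy. So the latch is complete. Call $\sum_j2^jr_j$ the *shown merit* of a register. The idle register shows $G(v,\omega)\ge1$.

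*Step 3: The active register also holds $v$.* Flipping the switch changes the energy by

$$K\,(\text{active shown merit}-\text{idle shown merit})+\eta. \tag{13}$$

The remainder $\eta$ comes from the drivers and the first evaluator tests. At most $m$ drivers fire in each register, and the two registers contribute with opposite signs. An evaluator tester pulls a tested bit with strength $40s(s+2)\le80s^2$. So

$$|\eta|\le m(\kappa+2)+80s^2<K. \tag{14}$$

The active register must therefore show at least the merit of the idle register.

Its shown merit is positive, so its latch is complete. It then holds the correct evaluation on its own input copies $(u,\omega_0)$. Hence $\omega=U(u,\omega_0)$ and its shown merit is $G(u,\omega_0)$. The tests (10) give $v\in Q(u)$. If $u\ne v$, then (7) gives the idle register the larger merit. So $u=v$.

*Step 4: The visible neurons follow $F$.* One driver pulls $v_i$ toward $F_i(v)$ with strength $\kappa$. Any firing latch tester that touches $v_i$ pulls it toward $\phi_i=F_i(v)$ as well. The only other firing neighbors of $v_i$ are one evaluator tester and one setter. Their pull is at most $80s^2+3<\kappa$. So the network realizes $F$. ■

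### C. Proof of Theorem 2

*Part (a).* Let the record be a list $\omega=(u^1,\dots,u^R)$ of visible vectors. Define

$$U(v,\omega)=(v,u^1,\dots,u^{R-1}),$$

$$G(v,\omega)=1+\max\{k\le R:\ u^k\to\cdots\to u^1\to v\}, \tag{15}$$

where $k=0$ is always allowed. Suppose that $u\to v$ and $G(u,\omega)=1+k$. Then $u^k\to\cdots\to u^1\to u\to v$ has $k+1$ steps. So $k\le R-1$, and the record $U(u,\omega)$ still contains $u,u^1,\dots,u^k$. This gives $G(v,U(u,\omega))\ge k+2$ and proves (7).

The circuit needs $R+1$ copies of $F$ and $O(Rm)$ further gates. It has $2^\ell=O(R)$. Lemma 2 gives the network.

*Part (b).* Use the empty record and the merit $G=2^\ell-V$. This adds one digit and $O(\ell)$ gates. Below, $s$ and $\ell$ refer to the enlarged circuit. Lemma 2 gives the realization and bounds the weights. It also bounds the number of flips because each flip lowers the strict energy by at least $1/2$.

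Call a state *sound* if both latches are legal and the terms with factor $M$ in (11) and (12) vanish. Every settled state is sound.

A flip that destroys soundness raises a latch energy or an $M$-term by at least $M$. It lowers none of them. It is not a flip of the switch. It changes all other terms together by less than $M$, since the largest possible changes are $2^{\ell-1}K+1$ for a reward and $(4s+2)(80s^2+3)$ for a value neuron. So runs preserve soundness.

In a sound state, switching off a reward of the active register raises the energy. Equations (13) and (14) also hold in every sound state. So the active shown merit never falls below its initial value $G(v^0)\ge1$. The active latch is therefore always complete. Its register holds a vector $u$ with $v\in Q(u)$ and $G(u)\ge G(v^0)$. A visible flip does not change this $u$. This proves the last claim of (b).

*Part (c).* Part (a) gives sufficiency. Conversely suppose that a realization has $N$ neurons and integer weights and biases of magnitude at most $W$. Its strict energy is half-integral and has range $O(N^2W)$. The Lyapunov function in the proof of Theorem 1 then allows only $O(N^2W)$ consecutive steps. Also $O(N^2W)$ sweeps of the hidden neurons settle the network from any state. A circuit of size polynomial in $N$ and $W$ can simulate these sweeps and read off $F(v)$. ■

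### D. Memories Without Spurious States

Write $\operatorname{dist}$ for Hamming distance.

**Corollary 1:** *Let the code $\mathcal C\subseteq\{0,1\}^m$ have minimum distance greater than $2\rho$. Suppose that a circuit of size $s$ maps each $v$ to a codeword $\operatorname{Dec}(v)$ and corrects up to $\rho$ errors. Then some 5-layer network with $O(s)$ hidden neurons has exactly the codewords as the visible vectors of its unclamped equilibria. If the network settles while clamped at a cue with at most $\rho$ errors, then after release it converges to the correct codeword.*

*Proof:* Fix a codeword $v^*$. If $\operatorname{dist}(v,\operatorname{Dec}(v))\le\rho$, put $F(v)=\operatorname{Dec}(v)$ and let $V(v)$ be this distance. Otherwise put $F(v)=v^*$ and $V(v)=m+1+\operatorname{dist}(v,v^*)$. Then $V$ is a Lyapunov function, and the fixed points of $F$ are the codewords.

Apply Theorem 2(b) with the cue as $v^0$. Each cube $Q(u)$ with $V(u)\le V(v^0)$ lies in one decoding ball. These balls are disjoint, so the run cannot leave the ball of the cue. ■

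## IV. Two-Way Recall

Consider a set of stored pairs $(x,y)$ with distinct inputs and distinct outputs. A *what-if question* clamps the input layer at a stored input. A *why question* clamps the output layer at a stored output. A network *answers* a question if every equilibrium shows the stored partner on the other visible layer. It *recalls* the set if it answers all questions.

A network that realizes $F$ recalls the set if $F$ has the following property.

**(R)** At each $(x,y)$ that is not a stored pair, $F$ changes $y$ if $x$ is stored, and $F$ changes $x$ if $y$ is stored.

### A. Permutations

Two vectors are *neighbors* if they differ in one bit. Call a stored pair $(x,y)$ *enclosed* if all neighbors of $x$ are stored inputs and all neighbors of $y$ are stored outputs.

**Lemma 3:** *If $(x,y)$ is enclosed, then every network fails a question at $x$, at $y$, or at a neighbor of one of them.*

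*Proof:* Suppose that a network answers all these questions. Consider the states that agree with $(x,y)$ on exactly one of the two visible layers. Pick one with least strict energy. It is settled because hidden flips stay in this class. By symmetry we may write it as $(x,h,y')$ with $y'\ne y$.

The network answers the question at $x$. So some output neuron is unstable. Flipping it must leave the class by minimality. Hence that flip turns $y'$ into $y$.

So $y'$ is a neighbor of $y$, and its stored partner differs from $x$. The network answers the question at $y'$. So some input neuron is unstable as well. No synapse joins the two unstable neurons, so flipping both lowers the strict energy. The result is a state $(x',h,y)$ with $x'\ne x$. It lies in the same class and contradicts minimality. ■

**Theorem 3 (Unavoidable False Equilibria):** *Store all pairs $(x,f(x))$ of any permutation $f$ of $\{0,1\}^n$. Then every network fails at least $2^n/(n+1)$ of the $2^{n+1}$ questions. Some 3-layer network fails at most $(1+o(1))2^n/n$ of them.*

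*Proof:* All $2^n$ pairs are enclosed. One failed question can account for at most $n+1$ of them in Lemma 3. This gives the lower bound.

Griggs [14] proved that the $n$-cube has a connected set $D$ of size $(1+o(1))2^n/n$ such that every vector outside $D$ has a neighbor in $D$. Let $F$ fix the stored pairs and put $V=0$ there. Define $F$ and $V$ as follows when $y\ne f(x)$.

- If $x\in D$, then $F$ keeps $y$ and moves $x$ one edge along a shortest path to $f^{-1}(y)$ within $D\cup\{f^{-1}(y)\}$. Let $V$ be the length of this path. It is less than $2^n$.
- If $x\notin D$, then $F(x,y)=(x',f(x))$ for a neighbor $x'\in D$ of $x$. Let $V=2^n+\operatorname{dist}(y,f(x))$.

Every step lowers $V$, so Theorem 1 realizes $F$. This map changes the input at every wrong pair. It also changes the output when $x\notin D$. So only the what-if questions in $D$ can fail. ■

### B. Random Pairs

Enclosed pairs also determine the capacity for random data. Draw $P$ inputs uniformly without replacement from $\{0,1\}^n$. Independently draw $P$ outputs in the same way, and pair the two lists in order.

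**Theorem 4 (Two-Way Capacity):** *Let $P=\lfloor\alpha2^n\rfloor$ for fixed $0<\alpha<1$. The probability that some network recalls the pairs tends to 1 if $\alpha<1/\sqrt2$. It tends to 0 if $\alpha>1/\sqrt2$.*

*Proof:* We sometimes use the *independent model*, which stores each vector of one cube with probability $P/2^n$. It stores exactly $P$ vectors with probability at least $1/(2^n+1)$. So passing from that model to ours multiplies a failure probability by at most $2^n+1$.

*Above the threshold.* Choose at least $2^n/(n+1)^2$ disjoint balls of radius one in each cube. The number of fully stored balls is binomial in the independent model. Its mean has order at least $(2\alpha)^n/n^2$. The Chernoff bound shows that with high probability each cube has at least $J=(2\alpha)^n/n^3$ such balls in our model too.

The pairing is uniform given the two stored sets. It matches no two centers of such balls with probability at most

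$$(1-J/P)^J\le\exp\!\big(-(2\alpha^2)^n/n^6\big)\to0.$$

So some pair is enclosed, and Lemma 3 applies.

*Two growth rules.* Below the threshold we list all visible vectors and define $F$ as we go. We maintain (R), and we list each $v$ after all other members of $Q(v)$. Position in the list is then a Lyapunov function. So Theorem 1 finishes the proof once the list is complete.

Call an input or output *unused* if it is not stored. The listed vectors form a product $A\times B$ of connected sets. Start with one unused input and one unused output, and let $F$ fix their pair. The following rules and their mirror images enlarge the product.

*Rule 1:* Add an unused input $x\notin A$ that has a neighbor $x'\in A$. List each $(x,y)$ with $y\in B$ and put $F(x,y)=(x',y)$.

*Rule 2:* Add a stored pair with $x\notin A$ and $y\notin B$ if $x$ has a neighbor $x'\in A$ and $y$ has an *unused* neighbor $b\in B$. List the new vectors in this order:

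1) List $(x,y)$ as a fixed point. Then list $(x,b)$ with $F(x,b)=(x,y)$.
2) List $(x,c)$ for $c\in B\setminus\{b\}$ by increasing distance from $b$ within $B$. Put $F(x,c)=(x',c')$, where $c'\in B$ is a neighbor of $c$ closer to $b$.
3) List $(a,y)$ for $a\in A$ by increasing distance from $x$ within $A\cup\{x\}$. Put $F(a,y)=(a',b)$, where $a'\in A\cup\{x\}$ is a neighbor of $a$ closer to $x$.

In each case (R) holds and all other corners of $Q(v)$ are already listed.

*Below the threshold.* Call a vector *poor* if it has fewer than $\varepsilon n$ unused neighbors. Call it *rich* otherwise. Any $k$ given vectors of one cube are all stored with probability at most $\alpha^k$, and $\alpha<0.71$. So we can fix $\varepsilon>0$ such that for large $n$

$$\alpha^{\,n-4-\varepsilon n}\sum_{k\le\varepsilon n}\binom nk\le0.72^n. \tag{16}$$

Four properties hold with high probability.

(i) *No vector has three poor neighbors.* Each of three distinct vectors has at least $n-4$ neighbors that it shares with neither of the others. So (16) bounds the probability that all three are poor by $0.72^{3n}$. There are at most $2^{n+1}n^3$ relevant triples, and $2(0.72)^3<1$.

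(ii) *No vector has three stored neighbors with poor partners.* Markov's inequality and (16) show that with high probability each cube has at most $0.74^n2^n$ poor vectors. The pairing is uniform given the stored sets. So the remaining failure probability is $O(2^nn^3\,0.74^{3n})\to0$.

(iii) *A path of unused vectors joins any two rich unused vectors at distance at most 5.* We use the standard method of disjoint short paths [15] in the independent model. Fix two such vectors $a$ and $a'$. Condition on their status and that of their neighbors.

Let $\mathbf e_i$ be the $i$th unit vector and add modulo 2. Choose disjoint coordinate sets $I$ and $I'$ of size at least $\varepsilon n/3$ on which $a$ and $a'$ agree. Choose them so that $a+\mathbf e_i$ and $a'+\mathbf e_j$ are unused for $i\in I$ and $j\in I'$. Translate a fixed shortest path from $a$ to $a'$ by each $\mathbf e_i+\mathbf e_j$.

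These translates are disjoint, have at most six vectors each, and avoid all conditioned vectors. Any wholly unused translate connects $a$ to $a'$. The probability that none is wholly unused is $e^{-\Omega(n^2)}$. This survives the union bound and the change of model.

(iv) *No pair is enclosed.* The expected number of enclosed pairs is at most $P\alpha^{2n}\to0$.

Property (i) shows that every vector has a rich neighbor and that every rich vector has a rich unused neighbor. So every vector is within distance 2 of a rich unused vector. Applying (iii) along any path of the cube shows that all its rich unused vectors lie in one component of the unused set.

Start the product at two rich unused vectors. Rule 1 adds the two components. Rule 2 then adds every pair whose two ends are rich. Now (i) and (ii) show that every input has a neighbor in $A$ and every output has a neighbor in $B$. So Rule 1 adds all remaining unused vectors. Each remaining pair has an unused neighbor on at least one side by (iv). Rule 2 adds these pairs and completes the list. ■

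### C. One Spare Bit

We now append the bit 1 to every stored input. The spare bit is part of the pattern. A why question must recover it along with the other input bits, so it cannot simply announce the direction of inference.

**Theorem 5 (Recall With One Spare Bit):** *Let $f$ be a permutation of $\{0,1\}^n$ and store the pairs $((x,1),f(x))$.*

*(a) Suppose that $f$ and $f^{-1}$ have circuits of size $s$. Then a 5-layer network with $O(s)$ hidden neurons recalls these pairs. Its integer weights and biases and the number of flips in any run are $O(ns^7)$. Its unclamped equilibria show exactly the stored pairs.*

*(b) $O(\sqrt n\,2^{n/2})$ hidden neurons suffice for every $f$.*

*(c) All but a vanishing fraction of permutations need at least $2^{n/2}$ hidden neurons. This holds for any depth and any real weights.*

*Proof:* (a) Write $\xi$ for the spare bit. Table II defines $F$ and $V$.

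**TABLE II. A Convergent Map for Two-Way Recall**

| Condition | $F(x,\xi,y)$ | $V(x,\xi,y)$ |
|---|---|---|
| $y=f(x)$ | $(x,1,y)$ | $1-\xi$ |
| $y\ne f(x)$ and $\xi=0$ | $(f^{-1}(y),0,y)$ | $1+\operatorname{dist}(x,f^{-1}(y))$ |
| $y\ne f(x)$ and $\xi=1$ | $(x,0,f(x))$ | $n+1+\operatorname{dist}(y,f(x))$ |

A step from the first row sets $\xi=1$. A step from the second row moves $x$ closer to $f^{-1}(y)$. A step from the third row either clears $\xi$ and gives $V\le n+1$, or keeps $\xi=1$ and moves $y$ closer to $f(x)$. So every step lowers $V$.

Property (R) holds, and the fixed points are the stored pairs. A circuit of size $O(s)$ computes $F$ and $V$ with $2^\ell=O(n)$. Theorem 2(b) applies.

(b) We use the usual table construction for unbounded fan-in [16]. Compute the indicators $\chi_u$ that the last $k$ input bits equal $u$. This takes $O(2^k)$ gates. Any Boolean function $\psi$ of those bits is then a single gate with two cases. Its case with value $c$ requires $\chi_u=0$ for all $u$ with $\psi(u)\ne c$.

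Each output bit of $f$ needs $2^{n-k}$ such gates and a selection tree of size $O(2^{n-k})$. The same holds for $f^{-1}$. So $s=O(2^k+n2^{n-k})$. Choose $2^k$ of order $\sqrt{n2^n}$ and apply (a).

(c) We adapt Chow's counting argument [17]. Pad every network with fewer than $2^{n/2}$ hidden neurons to $N=\lceil2^{n/2}\rceil+2n+1$ neurons in all. Suppose that such a network recalls the pairs of $f$. Perturb its strict energy so that all states have distinct energies and no field changes sign. Call this energy $E$.

Let $\sigma(x)$ be the unique minimizer of $E$ with input $(x,1)$. It is an equilibrium of the what-if question, so its output is $f(x)$. Form the table

$$S_{ij}=\sum_x\sigma_i(x)\sigma_j(x),\qquad 1\le i\le j\le N. \tag{17}$$

Suppose that a second network with minimizers $\sigma'(x)$ has the same table. The sum $\sum_xE(\sigma(x))$ is a linear function of the table. So $\sum_xE(\sigma'(x))=\sum_xE(\sigma(x))$. Uniqueness of the minimizers forces $\sigma'(x)=\sigma(x)$ for all $x$.

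Thus the table determines $f$. There are at most

$$(2^n+1)^{N(N+1)/2}=2^{(1/2+o(1))n2^n}$$

tables. There are $(2^n)!=2^{(1-o(1))n2^n}$ permutations. ■

A small circuit can simulate a small network with small integer weights, as in Theorem 2(c). So a family of permutations has spare-bit recall with polynomial size and polynomially bounded integer weights and biases exactly when both $f$ and $f^{-1}$ have polynomial-size circuits.

## V. Conclusion

Convergence under all partial updates is the only constraint on the maps that a symmetric multilayer threshold network can realize at equilibrium. Small circuits and fast convergence correspond exactly to small networks with small integer weights. The convergence constraint rules out perfect two-way recall of every full permutation and sets the capacity for random pairs at $2^{n-1/2}$. One spare bit restores perfect recall with about the square root of $2^n$ hidden neurons.

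A factor of $\sqrt n$ separates the size bounds in Theorem 5. It also remains open whether three layers can give the polynomial bounds of Theorem 2.

Lemma 3 uses two-state visible neurons, deterministic updates, and the absence of direct input–output synapses. The corresponding limits for graded or noisy neurons remain open. So does the question of whether bidirectional backpropagation can learn weights with no false equilibria.
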